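# SET PACKING, PROJECTIVE PLANES AND THE LAGRANGIAN MATCHING BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nemhauser and Weber bound the value of a set partitioning problem by splitting its columns into edges of a graph and solving a Lagrangian dual over matchings. We study the worst case of this bound for weighted set packing with at most $k\ge3$ ones per column. When a projective plane of order $k-1$ exists, the worst ratio of the linear programming bound to the optimum is known to be $k-1+1/k$. We show that, for these $k$, the worst ratio of the matching bound is exactly $k-1$ if $k$ is even and remains $k-1+1/k$ if $k$ is odd. No choice of splitting has a better worst case, and neither do all $\{0,\frac12\}$-cuts together.

The upper bound comes from a rounding theorem valid for every $k\ge3$ and arbitrary profits. A fractional packing that puts weight at most $k-1$ on each projective plane of order $k-1$ can be rounded in polynomial time, losing a factor of at most $k-1$. This extends a theorem of Chan and Lau for $k=3$ and unit profits.

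## 1. INTRODUCTION

Our subject is the set packing problem

$$
(PK)\qquad \max \sum_{e\in E} d_ey_e,\qquad \sum_{e\ni i}y_e\le1\quad(i\in V),\qquad y_e\in\{0,1\}\quad(e\in E),
$$

where $V$ is a set of $m$ rows and $E$ is a family of $n$ columns with profits $d_e\ge0$. Each column is a nonempty set of at most $k$ rows, and columns may be repeated. A *packing* is a set of pairwise disjoint columns. A *fractional packing* is a feasible solution of the linear programming relaxation $(LP)$. We write $v(\cdot)$ for the optimal value of a problem.

Nemhauser and Weber [13] proposed a bound $v(LD)$ for set partitioning, obtained by splitting the columns into edges and dualizing the constraints that tie those edges together. It is never worse than $v(LP)$, and they gave an example in which it is strictly better. We ask how much better it is in the worst case. For general set partitioning a ratio of values is not meaningful, because adding $\theta|e|$ to each $d_e$ shifts the optimum and both bounds by $\theta m$. We therefore use $(PK)$, the case in which every row has a slack column of profit zero.

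Füredi [7] proved that $v(LP)\le(k-1+1/k)\,v(PK)$ for unit profits, with equality for a projective plane of order $k-1$. For $k\ge 3$ he lowered the factor to $k-1$ when the columns contain no such plane. Füredi, Kahn and Seymour [8] proved the bound $k-1+1/k$ for arbitrary profits. Chan and Lau [4] made it algorithmic, and it has since been extended to $b$-matchings [14] and matchoids [5].

The result closest to ours is also in [4]: for $k=3$ and unit profits, adding an inequality for each Fano plane lowers the ratio from $7/3$ to $2$. That proof reduces to Füredi's theorem for problems without planes. We treat arbitrary profits and every $k\ge3$ by shrinking planes, in the spirit of Edmonds' treatment of blossoms [6].

Other relaxations and algorithms have much smaller ratios for large $k$, namely $(k+1)/2$ in [4] and $(1/4+o(1))k$ in Hajiaghayi and Mittal [11]. We do not improve those approximation guarantees. Our results concern the exact strength of the matching bound, the $\{0,\frac12\}$-cuts and the plane inequalities.

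## 2. THE MATCHING BOUND

A *splitting* divides each column $e$ into $\lfloor |e|/2\rfloor$ pairs of rows. If $|e|$ is odd, the remaining row is paired with a new node private to $e$. All these pairs are the edges of a multigraph $G$. Each of the $\lceil |e|/2\rceil$ edges that come from $e$ has weight $d_e/\lceil |e|/2\rceil$.

Let $c$ be the vector of edge weights, and let $Sx=0$ express that consecutive edges of the same column have equal values. For $(PK)$, the Lagrangian dual of [13] is

$$
(LD)\qquad \min_\lambda F(\lambda),\qquad F(\lambda)=\max\{(c-\lambda S)x:\ x\text{ is the incidence vector of a matching in }G\}.
$$

The slack columns carry no multipliers. Their only effect is that the matching need not cover every row.

For $U\subseteq V$, let $p_e(U)$ be the number of pairs of $e$ that lie inside $U$. The following description is a standard consequence of [6] and [9].

**PROPOSITION 1:** $v(LD)$ is the maximum of $dy$ over the fractional packings $y$ that satisfy

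$$
\sum_e p_e(U)\,y_e\le\frac{|U|-1}{2}\qquad(U\subseteq V,\ |U|\text{ odd}). \tag{1}
$$

PROOF: By Geoffrion [9], $v(LD)$ is the maximum of $cx$ over the points of the matching polytope of $G$ with $Sx=0$. By Edmonds [6], that polytope is described by nonnegativity, the degree constraints and the odd-set inequalities.

It remains to see that an odd set $U$ containing a private node $a$ is redundant. Let $i$ be the only neighbor of $a$. If $i\notin U$, the inequality for $U$ follows from the degree constraints on $U\setminus\{a\}$. If $i\in U$, it follows from the degree constraint at $i$ and the inequality for $U\setminus\{a,i\}$. □

Given $U$, some splitting has $p_e(U)=\lfloor|e\cap U|/2\rfloor$ for every $e$, and no splitting has larger coefficients. Imposing (1) for all splittings at once therefore gives

$$
\sum_e\left\lfloor\frac{|e\cap U|}{2}\right\rfloor y_e\le\frac{|U|-1}{2}\qquad(U\subseteq V,\ |U|\text{ odd}). \tag{2}
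$$

These are the $\{0,\frac12\}$-Chvátal–Gomory cuts [3] of $(LP)$. Let $(OS)$ denote $(LP)$ with all of (2) added. For every splitting,

$$
v(PK)\le v(OS)\le v(LD)\le v(LP). \tag{3}
$$

**THEOREM 1:** Let $k\ge3$.

(a) If $k$ is even, then $v(LD)\le(k-1)\,v(PK)$ for every problem with at most $k$ rows per column and every splitting. For rational profits, a packing of profit at least $v(LD)/(k-1)$ can be found in polynomial time.

(b) If a projective plane of order $k-1$ exists, there is a problem with $k$ rows per column such that $v(PK)=1$, $v(LP)=k-1+1/k$ and, for every splitting,

$$
v(OS)=v(LD)=\begin{cases}k-1,&k\text{ even},\\ k-1+1/k,&k\text{ odd}.\end{cases}
$$

Part (a) is proved in Section 3 and part (b) in Section 4. Together with the bound of [8], they determine the worst ratios of $(LD)$ and $(OS)$ whenever the plane exists, in particular whenever $k-1$ is a prime power. We do not determine the exact ratios for other $k$.

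## 3. ROUNDING WITH PLANE INEQUALITIES

From now on $k\ge3$, $q=k-1$ and $N=kq+1$. A *plane* is a projective plane of order $q$ whose points are rows. It has $N$ points and $N$ lines, with $k$ points on each line and $k$ lines through each point. Its lines need not be columns.

For a line $\ell$, let $y[\ell]$ be the total weight that $y$ gives to columns equal to $\ell$. For a plane $P$, let $y(P)$ be the sum of $y[\ell]$ over its lines. The *plane inequalities* are

$$
y(P)\le q\qquad\text{for every plane }P. \tag{4}
$$

They are valid for $(PK)$, since any two lines meet. Let $(PL)$ denote $(LP)$ with (4) added.

The weights on a plane are determined by the capacity they leave unused.

**LEMMA 1:** Let $y$ be a fractional packing and $P$ a plane. Put $\delta=y(P)-q$, and put $s_i=1-\sum_{\ell\ni i}y[\ell]$ for each point $i$ of $P$. Then $s_i\ge0$, and the columns through $i$ that are not lines of $P$ have total weight at most $s_i$. Moreover, with $i$ ranging over points of $P$,

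$$
\sum_i s_i=1-k\delta,\qquad y[\ell]=\delta+\frac1q\sum_{i\notin\ell}s_i. \tag{5}
$$

PROOF: The first assertions follow from the constraint for row $i$. Each line has $k$ points, so $\sum_i s_i=N-k(q+\delta)=1-k\delta$. Summing $1-s_i$ over the points of $\ell$ counts $\ell$ exactly $k$ times and every other line once. Thus

$$
k-\sum_{i\in\ell}s_i=q+\delta+q\,y[\ell].
$$

Substituting $\sum_{i\in\ell}s_i=1-k\delta-\sum_{i\notin\ell}s_i$ gives the second identity. □

In particular, a violated plane has all its lines among the columns, and the violation is at most $1/k$. Our main result shows that these violations are the only obstacle to rounding with factor $k-1$, however the planes overlap each other and the remaining columns.

**THEOREM 2:** Let $k\ge3$, and suppose that every column has at most $k$ rows. If a fractional packing $y$ satisfies (4), then for every real vector $d$ there is a packing $M$ with

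$$
(k-1)\sum_{e\in M}d_e\ge dy.
$$

For rational data, $M$ can be found in time polynomial in $k$ and the size of the data.

**PROPOSITION 2:** A fractional packing violates at most $n^3$ plane inequalities. For rational data, they can be listed in time polynomial in $k$ and the size of the data.

Both proofs are given in the Appendix. By Proposition 2 and the equivalence of separation and optimization [10], $(PL)$ can be solved in polynomial time even when $k$ is not fixed.

Theorem 2 gives $v(PL)\le(k-1)\,v(PK)$. It also recovers the bound of [8], because Lemma 1 shows that any fractional packing satisfies (4) after multiplication by $q/(q+1/k)$.

PROOF OF THEOREM 1(a): Let $y$ be a fractional packing that satisfies (1), and let $U$ be the point set of a plane $P$. Then $|U|=kq+1$ is odd. Since $k$ is even, each column that is a line of $P$ has $k/2$ pairs inside $U$, whatever the splitting. Hence (1) gives $(k/2)\,y(P)\le kq/2$, which is (4). Therefore $v(LD)\le v(PL)$. Now solve $(PL)$ and apply Theorem 2 to an optimal solution. □

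Theorem 2 also has a min–max consequence. For $y\ge0$, let $\chi(y)$ be the least total weight of a nonnegative combination of incidence vectors of packings that dominates $y$. This is the weighted fractional chromatic index. Let $\Delta(y)=\max_i\sum_{e\ni i}y_e$, and let $\omega(y)=\max_P y(P)$, taken to be zero if there are no planes.

**COROLLARY 1:** If $k\ge3$ and every column has at most $k$ rows, then

$$
\omega(y)\le\chi(y)\le\max\{(k-1)\Delta(y),\ \omega(y)\}.
$$

In particular, $\chi(y)=\omega(y)$ whenever $\chi(y)>(k-1)\Delta(y)$.

PROOF: A packing contains at most one line of a plane, which gives the lower bound. For $y\ne0$, let $\mu$ be the maximum on the right. Then $qy/\mu$ is a fractional packing that satisfies (4). By Theorem 2, no linear function separates $y/\mu$ from the convex hull of the packings. Hence $y/\mu$ lies in that hull, and $\chi(y)\le\mu$. □

## 4. WORST-CASE EXAMPLES

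PROOF OF THEOREM 1(b): Take the points of a plane as rows and its lines as columns, with unit profits. This is the classical example for $(LP)$. It has $v(PK)=1$ and $v(LP)=N/k=q+1/k$.

We show that a suitable constant vector $y\equiv\alpha$ satisfies (2). Let $U$ be an odd set of points. Call a line *odd* if it meets $U$ in an odd number of points, and let $h$ be the number of odd lines. Since $\sum_\ell|\ell\cap U|=k|U|$, inequality (2) becomes

$$
\alpha\,(k|U|-h)\le|U|-1. \tag{6}
$$

Every point outside $U$ lies on an odd line, because the lines through it partition $U$.

CASE 1: $k$ is even. Take $\alpha=q/N<1/k$. Then (6) is equivalent to $N-|U|\le qh$. This holds because the odd lines cover the points outside $U$, and each odd line contains at most $q$ such points. Hence $v(OS)\ge q$. Equality for both $(OS)$ and $(LD)$ follows from (3) and part (a).

CASE 2: $k$ is odd. Take $\alpha=1/k$. Then (6) is equivalent to $h\ge k$. For $i\in U$ we have $\sum_{\ell\ni i}|\ell\cap U|=|U|+q$, which is odd, so $i$ also lies on an odd line. The odd lines therefore cover all $N$ points. Thus $hk\ge kq+1$ and $h\ge k$. Hence $v(OS)\ge N/k$, and (3) gives equality. □

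For either parity, $y\equiv q/N$ satisfies (4). The factor in Theorem 2 is therefore best possible whenever the plane exists. Table 1 lists the first few cases. The experiments of [13] used four ones per column, and for packing problems with $k=4$ the matching bound lowers the worst ratio from $13/4$ to $3$.

TABLE 1. *Worst Ratio of Each Bound to* $v(PK)$, *Arbitrary Nonnegative Profits*

| $k$ | $(LP)$ | $(LD)$, any splitting rule | $(OS)$ | $(PL)$ |
|---|---|---|---|---|
| 3 | 7/3 | 7/3 | 7/3 | 2 |
| 4 | 13/4 | 3 | 3 | 3 |
| 5 | 21/5 | 21/5 | 21/5 | 4 |
| 6 | 31/6 | 5 | 5 | 5 |

These guarantees refer to the true minimum of $F$. The cyclic coordinate method of [13] minimizes $F$ over one multiplier at a time. An example there has a limit strictly between $v(LD)$ and $v(LP)$. The limit can in fact be far worse than $v(LP)$.

**PROPOSITION 3:** Let $m\ge5$ be odd, and consider problems $(PK)$ with $m$ rows and exactly four rows per column. Started at $\lambda=0$, the cyclic coordinate method has limiting value at most $\frac{m-1}{4}\,v(PK)$. With each column split into consecutive pairs as in [13], equality holds for a problem with $v(PK)=v(LP)=1$.

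PROOF: A matching has at most $(m-1)/2$ edges, each of weight at most $v(PK)/2$. This bounds $F(0)$, and the method never increases $F$.

For the example, write $m=2t+3$. Take the columns $\{1,a,2j+2,2j+3\}$ for $a\in\{2,3\}$ and $j=1,\dots,t$, with unit profits. All of them contain row 1, so $v(PK)=v(LP)=1$. The graph $G$ consists of a star with $2t$ edges, counted with multiplicity, and $t$ components of two parallel edges each. Hence $F(0)=(t+1)/2=(m-1)/4$.

Changing one multiplier from zero to $\theta$ raises one edge weight by $|\theta|$ and lowers an edge weight in a different component. That component still has an edge of weight $1/2$, so the new value is $F(0)+|\theta|$. Zero is thus the unique minimizer in every coordinate direction, and the method never moves. □

## APPENDIX

For a vector $d$ and a set $A$ of columns, write $d(A)=\sum_{e\in A}d_e$. We begin with two lemmas. The first gives prices on the points of a plane that pay for the loss when some of them are occupied.

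**LEMMA 2:** Let numbers $g_\ell\ge0$ be given on the lines of a plane, and put $\pi_i=\frac1q\sum_{\ell\not\ni i}g_\ell$. Let $T$ be a set of points with $1\le|T|\le k$ that is not a line. Then some line $\ell$ disjoint from $T$ has $g_\ell\le\sum_{i\in T}\pi_i$.

PROOF: Let $h$ be the number of lines disjoint from $T$. If $|T|\le q$, at most $1+q|T|$ lines meet $T$, so $h\ge q(k-|T|)\ge q$.

If $|T|=k$, take a line through two points of $T$ and a point $j$ on it outside $T$. At most $q-1$ points of $T$ lie off this line. One of the $q$ other lines through $j$ therefore misses $T$, and $h\ge1$.

In both cases $h|T|\ge q$. Hence

$$
\sum_{i\in T}\pi_i\ \ge\ \frac{|T|}{q}\sum_{\ell\cap T=\emptyset}g_\ell\ \ge\ \min_{\ell\cap T=\emptyset}g_\ell.\qquad\square
$$

The second lemma combines the counting argument for extreme points used in [4] and [7] with Brooks' theorem [2]. That theorem states that a graph of maximum degree at most $D$, where $D\ge3$, is $D$-colorable unless it has a complete component on $D+1$ vertices. The proof in [12] finds the coloring in polynomial time.

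Let $C(e)$ be the set of columns that meet $e$, including $e$ itself.

**LEMMA 3:** Let $E\neq\emptyset$, and let $z$ be an extreme point of the fractional packing polytope. Suppose that all components of $z$ are positive and that $z$ satisfies (4). Then either

(a) $z(C(e))\le q$ for some column $e$, or

(b) $z\equiv1/k$ and $E$ can be divided into at most $kq$ packings.

PROOF: Suppose some row $i$ lies in at least one and at most $q$ columns. Among these, choose $e$ with $z_e$ largest. The columns through $i$ have total weight at most $qz_e$. At each other row of $e$, the columns other than $e$ have total weight at most $1-z_e$. Thus $z(C(e))\le qz_e+q(1-z_e)=q$.

Otherwise, each row in the union $U$ of the columns lies in at least $k$ columns, so $k|U|\le\sum_e|e|\le k|E|$. Since $z$ is extreme and positive, it has $|E|$ linearly independent tight row constraints, so $|E|\le|U|$. Equality holds throughout. Every column has $k$ rows, every row of $U$ is tight and lies in $k$ columns, and the incidence matrix on $U$ is nonsingular. Therefore $z\equiv1/k$.

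The intersection graph of the columns has maximum degree at most $kq$. If (b) fails, Brooks' theorem gives a component of $kq+1=N$ pairwise intersecting columns. Each meets $kq$ others, so any two share exactly one row. These columns cover $N$ rows, and the $k$ columns through any one of those rows cover all $1+kq=N$ of them. They are thus the lines of a plane $P$ with $z(P)=N/k>q$, contrary to (4). □

**PROOF OF THEOREM 2:** Shrinking a plane to a single row can create new planes that violate (4). However, two columns that meet only in a shrunken row may be disjoint in the original problem. Allowing such a pair to be chosen will pay for the violation. We set up an induction that permits this.

Let $\Pi$ be a partition of $V$ into *blocks*. The *image* $\bar e$ of a column $e$ is the set of blocks that it meets. The *quotient* has the blocks as rows and has one column $\bar e$ for each $e\in E$. A plane $Q$ on the original rows is *separated* if its points lie in distinct blocks. Its image $\bar Q$ is then a plane of the quotient, and $y(Q)\le y(\bar Q)$ for all $y\ge0$.

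Call $y$ *$\Pi$-feasible* if it is a fractional packing of the quotient and $y(Q)\le q$ for every separated plane $Q$. Call a packing $M$ of the original columns *$\Pi$-admissible* if every block met by two or more members of $M$ contains only two rows covered by $M$. Every packing of the quotient is $\Pi$-admissible. We prove the following statement.

> (∗) For every $\Pi$, every real $d$ and every $\Pi$-feasible $y$, there is a $\Pi$-admissible packing $M$ with $q\,d(M)\ge dy$.

The partition into single rows gives the theorem.

We use induction on $|E|$, the case $E=\emptyset$ being trivial. Deleting columns preserves $\Pi$-feasibility. If some $d_e\le0$, we delete $e$ and apply the induction hypothesis. So assume that all profits are positive.

Let $z$ be an extreme point that maximizes $dz$ over the fractional packings of the quotient. Then $dz\ge dy$. Call a plane $P$ of the quotient *heavy* if $z(P)>q$.

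**CASE 1: There is no heavy plane.** Then $z$ is $\Pi$-feasible. If some $z_e=0$, delete $e$ and apply the induction hypothesis to $z$. Otherwise apply Lemma 3 to the quotient.

In alternative (b), the most profitable of the packings has profit at least $d(E)/(kq)=dz/q$, as required.

In alternative (a), we use a local ratio step [1], as in [4]. With $C(e)$ taken in the quotient, put $d'_f=d_f-d_e$ for $f\in C(e)$ and $d'_f=d_f$ otherwise. Since $d'_e=0$, induction on $E\setminus\{e\}$ gives a $\Pi$-admissible packing $M'$ with

$$
q\,d'(M')\ge d'z\ge dz-q\,d_e.
$$

Let $M=M'$ if $M'$ contains a member of $C(e)$, and let $M=M'\cup\{e\}$ otherwise. Then $M$ is $\Pi$-admissible and $d(M)\ge d'(M')+d_e$. Hence $q\,d(M)\ge dz\ge dy$.

**CASE 2: There is a heavy plane.** We move $y$ until some plane has weight at least $q$, price the points of that plane, shrink it, and then extend the resulting packing.

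*Step 1: Choosing a plane.* Put $y^t=(1-t)y+tz$. Let $t\in[0,1)$ be least such that $y^t(P)\ge q$ for some heavy plane $P$, and fix such a $P$.

We check that $y^t$ is $\Pi$-feasible. This is clear if $t=0$. If $t>0$, then $y^t$ is a fractional packing of the quotient, and by continuity it gives weight at most $q$ to every heavy plane. Let $Q$ be separated. If $\bar Q$ is heavy, then $y^t(Q)\le y^t(\bar Q)\le q$. If not, then $z(Q)\le z(\bar Q)\le q$ and $y(Q)\le q$, so again $y^t(Q)\le q$.

Since $dy^t\ge dy$, we may replace $y$ by $y^t$. Define $\delta\ge0$ and $s_i$ by applying Lemma 1 to $y$ and $P$ in the quotient. The points $i$ of $P$ are now blocks.

*Step 2: Pricing its points.* Let $E_P$ be the set of columns whose images are lines of $P$. Each of these columns has exactly one row in each of its $k$ blocks. By (5) applied to $z$, every line $\ell$ of $P$ is the image of some column. Choose a most profitable such column $e_\ell$, and let $w_\ell$ be its profit.

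Consider the packings that consist either of one column of $E_P$, or of two disjoint columns of $E_P$ with different images. All are $\Pi$-admissible. Let $M_0$ be a most profitable one, and put

$$
W=d(M_0),\qquad g_\ell=W-w_\ell\ge0,\qquad \pi_i=\frac1q\sum_{\ell\not\ni i}g_\ell .
$$

We claim that

$$
\sum_{e\in E_P}d_ey_e\le qW-\sum_i s_i\pi_i. \tag{7}
$$

For $e\in E_P$, put $\eta_e=w_{\bar e}-d_e\ge0$. Let $L=\sum_{e\in E_P}\eta_ey_e$ and $D=\sum_\ell g_\ell$. By (5),

$$
\sum_{e\in E_P}d_ey_e=\sum_\ell y[\ell](W-g_\ell)-L=(q+\delta)W-\delta D-\sum_i s_i\pi_i-L.
$$

Thus (7) is equivalent to

$$
\delta(W-D)\le L. \tag{8}
$$

If $f,f'\in E_P$ are disjoint and have different images, then $d_f+d_{f'}\le W$. It follows that

$$
D\ge g_{\bar f}+g_{\bar f'}=2W-d_f-d_{f'}-\eta_f-\eta_{f'}\ge W-\eta_f-\eta_{f'}. \tag{9}
$$

If two of the columns $e_\ell$ are disjoint, (9) gives $D\ge W$, and (8) holds.

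Suppose instead that the columns $e_\ell$ pairwise intersect. For two lines through a point $i$, the chosen columns can meet only in block $i$, where each has exactly one row. Hence all the $e_\ell$ with $\ell\ni i$ contain the same row $r_i$ of block $i$. The sets $e_\ell=\{r_i:i\in\ell\}$ are therefore the lines of a separated plane $Q$. Since $y(Q)\le q$, the columns of $E_P$ that are not lines of $Q$ have total weight at least $\delta$.

Let $f$ be one of these columns. In some block $i\in\bar f$, its row differs from $r_i$. Take a line $\ell\ne\bar f$ through $i$. Then $f$ and $e_\ell$ are disjoint, and (9) gives $\eta_f\ge W-D$. Summing over these columns yields $L\ge\delta\max\{W-D,0\}$. This proves (8), and with it (7).

*Step 3: Shrinking.* Merge the $N$ blocks that are points of $P$ into one block $B$, obtaining a partition $\Pi'$. Let $E'=E\setminus E_P$. For $e\in E'$, let $d'_e$ be $d_e$ minus the sum of $\pi_i$ over the points $i$ of $P$ that belong to $\bar e$.

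The restriction of $y$ to $E'$ is $\Pi'$-feasible. Indeed, the columns of $E'$ that meet $B$ have total weight at most $\sum_i s_i=1-k\delta\le1$. Also, every plane separated for $\Pi'$ is separated for $\Pi$. By induction and Lemma 1, there is a $\Pi'$-admissible packing $M'\subseteq E'$ with

$$
q\,d'(M')\ge\sum_{e\in E'}d'_ey_e\ge\sum_{e\in E'}d_ey_e-\sum_i s_i\pi_i. \tag{10}
$$

*Step 4: Extending.* Let $T$ be the set of points of $P$ met by members of $M'$. Since the prices are nonnegative,

$$
d(M')\ge d'(M')+\sum_{i\in T}\pi_i.
$$

If $T=\emptyset$, put $M=M'\cup M_0$.

Otherwise, Lemma 2 applies to $T$. If exactly one member $e$ of $M'$ meets $B$, then $T\subseteq\bar e$, so $|T|\le k$. Moreover $T$ is not a line, since that would force $\bar e=T$ and $e\in E_P$. If two or more members meet $B$, admissibility gives $|T|\le2<k$. Choose a line $\ell$ disjoint from $T$ with $W-w_\ell\le\sum_{i\in T}\pi_i$, and put $M=M'\cup\{e_\ell\}$.

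Whether or not $T$ is empty, we have $d(M)\ge d'(M')+W$. The packing $M'$ is $\Pi$-admissible because $\Pi$ refines $\Pi'$. The added columns form a $\Pi$-admissible packing and use only blocks of $\Pi$ that $M'$ does not meet. Hence $M$ is a $\Pi$-admissible packing. By (10) and (7),

$$
q\,d(M)\ge\sum_{e\in E'}d_ey_e-\sum_i s_i\pi_i+qW\ge dy.
$$

This proves (∗).

*Running time.* Each level of the induction makes at most one recursive call, with fewer columns. Finding $z$ is a linear program, and Proposition 2 lists the heavy planes. The other operations are polynomial, so it remains to bound the sizes of the numbers.

Each $z$ is an extreme point of a system with zero-one coefficients, and so has a common denominator $b$ of polynomial length. Suppose $y$ has common denominator $a$. If $t>0$ in Step 1, then

$$
y^t=\frac{(z(P)-q)\,y+(q-y(P))\,z}{z(P)-y(P)}.
$$

This vector has common denominator $ab\,(z(P)-y(P))\le abk$. At each level, the common denominator of the profits grows by a factor of at most $q$. Their largest absolute value grows by a factor of at most $2k^2$. All lengths therefore remain polynomial over the at most $n$ levels. □

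**PROOF OF PROPOSITION 2:** Merge equal columns, adding their weights. Let $y(P)>q$, let $U$ be the point set of $P$, and use the notation of Lemma 1. Then $\delta>0$, every line is a column, and $\sigma=\sum_i s_i<1$. Also

$$
\sum_{f\text{ not a line of }P}|f\cap U|\,y_f\le\sigma. \tag{11}
$$

We show how to recover $P$ from three of its lines.

At most one point has $s_i\ge1/2$. Choose lines $\ell_1,\ell_2,\ell_3$ with no common point, such that $\ell_1$ contains this exceptional point if there is one. Let $E^*$ be the set of columns that meet all three. It contains every line of $P$. Any other member of $E^*$ has at least two rows in $U$, so by (11) these other members have total weight less than $1/2$.

A row outside $U$ thus receives weight less than $1/2$ from $E^*$. A row of $U\setminus\ell_1$ receives at least $1-s_i>1/2$. Hence $U$ consists of $\ell_1$ and the rows that receive more than $1/2$ from $E^*$.

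Next let $E_U$ be the set of columns that have $k$ rows, all in $U$. For $e\in E_U$, let $\phi(e)$ be the total weight of the columns $f\in E_U\setminus\{e\}$ with $|e\cap f|\ne1$. If $e$ is a line, no line contributes to $\phi(e)$, and (11) gives $\phi(e)\le\sigma/k$.

Suppose $e\in E_U$ is not a line. For each point $i$, some line $\ell\not\ni i$ has $|\ell\cap e|\ne1$. To see this, choose $j\in e\setminus\{i\}$. If each of the $q$ lines through $j$ that miss $i$ met $e$ only in $j$, then $e$ would be the line through $i$ and $j$. Summing (5) over the lines with $|\ell\cap e|\ne1$ now gives

$$
\phi(e)\ge\delta+\sigma/q>\sigma/k.
$$

The lines of $P$ are therefore exactly the $N$ members of $E_U$ with the smallest values of $\phi$.

To list the violated planes, carry out this construction for every ordered triple of columns, breaking ties arbitrarily. Keep each resulting family that is a plane of weight greater than $q$. Every violated plane is found, and there are at most $n^3$ triples. □
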